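# The Cost of Robust Replication in Peer-to-Peer Database Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semantics of Franconi, Kuper, Lopatenko and Serafini, a peer-to-peer (p2p) database system survives an inconsistent node, but that node exports every tuple. We study the cost of containing the damage when one table is replicated from a trusted source over a fixed directed network of $n$ nodes. A system is *$f$-robust* if, whenever at most $f$ nodes are made inconsistent, every node that the source can reach while avoiding them still answers correctly. Its cost is the number of rule instances fired by one inserted tuple. Linear cost suffices for acyclic networks, and for all networks when $f=1$. For $f=2$ we construct networks of bounded degree that force cost $\Omega(n\log n/\log\log n)$, even with arbitrary first order theories and rules. For every $f\ge1$ up to a small constant fraction of $n$, we show that the worst case cost is $nf$ up to a polylogarithmic factor.

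## 1 Introduction

How much protection from an inconsistent peer can a p2p database system give? Franconi, Kuper, Lopatenko and Serafini [9] introduced an *extended local semantics* under which a system keeps a model when some of its databases are inconsistent. As they observe, an inconsistent database then answers every query with all tuples, and the views that depend on it fill up accordingly. We ask whether the coordination rules can be written so that the other nodes keep the *right* answers, and how many rules this takes.

As an example, let a registry $DB_1$ hold a table `Citizen-1`. Two regional offices $DB_2$ and $DB_3$ copy it, and an agency $DB_4$ can fetch data from both offices. If the agency has a separate copy rule for each office, one inconsistent office makes it regard everybody as a citizen. It does better with the single rule

$$2:\texttt{Citizen-2}(x)\wedge 3:\texttt{Citizen-3}(x)\Rightarrow 4:\texttt{Citizen-4}(x).$$

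Its table is now correct as long as one of the offices is consistent.

Intersecting all inputs works in any acyclic network. It fails on a cycle, where each node waits for its predecessor and nothing is derived. There, a node may have to publish a provisional version of the table, which helps its neighbours to confirm theirs, and a more reliable version later. One might expect a number of versions depending only on the number $f$ of inconsistent nodes to be enough. This is true for $f=1$ and false for $f=2$.

We consider the replication of one table from a trusted source along the links of a fixed network with $n$ nodes. We call a system *$f$-robust* if, whichever $f$ or fewer nodes are made inconsistent, the answer is correct at each node that the source can reach while avoiding them. The *cost* of the system is the number of rule instances that fire when one tuple is inserted at the source. We prove the following bounds.

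| Inconsistent nodes | Networks | Least cost of an $f$-robust system |
|---|---|---|
| any $f$ | all acyclic networks | at most $n-1$ |
| $f=1$ | all networks | at most $2(n-1)$ |
| $f=2$ | some networks of bounded degree | $\Omega(n\log n/\log\log n)$ |
| $2\le f\le\varepsilon n$ | some networks of bounded degree | $\Omega\big(nf\log(n/f)/(\log\log(n/f))^2\big)$ |
| $f\ge1$ | all networks | $O(nf\log^4 n)$ |

Here $\varepsilon>0$ is an absolute constant. The lower bounds are unconditional and allow arbitrary first order theories, rules and queries. The upper bounds use only unary relational tables and conjunctive rules, chosen with knowledge of the network.

These results put a limit on the programme of [9], where node complexity is measured with a fixed number of rules between any two nodes. That restriction is compatible with $f$-robustness, for every $f$, in the acyclic and super-peer networks considered there. On general networks it is incompatible with 2-robustness, if the arity of the rules and the number of constants in the theories and rules are bounded.

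Later work on inconsistent peers has mostly changed the semantics, through nonmonotonic epistemic logic [4], repairs [3] or preferred models [5]. We keep the semantics of [9] and optimise the rules. We know of no earlier bounds for this problem. Our lower bounds also apply to peers that are consistent but hold wrong facts (Section 2.3), which a test for inconsistency would not expose. The use of disjoint routes against faulty relays goes back at least to Dolev [6].

Our proofs pass through sequences of nodes that contain prescribed paths. These are known as node listings in data flow analysis [1,15] and as non-adaptive relaxation sequences for shortest paths [7]. They are also related to the DAG projections of [11], which approximate distances and flows. The closest lower bounds are those of Markowsky and Tarjan [15] and of Eppstein [7], where there is no limit on the number of deletions or weight changes used to single out a path. Our difficulty is to single out enough conflicting paths with only $f$ deletions, and in particular with two. By contrast, $O(2^fn)$ *links* always suffice to preserve reachability from a source under $f$ failures [2]. Our upper bound starts from a separator hierarchy of the kind used by Long, Pettie and Saranurak [14] and, for directed graphs, by Hoppenworth, Saranurak and Wang [12].

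Section 2 recalls the semantics and gives an exact combinatorial description of the least cost. Section 3 proves the lower bounds and the general upper bound, and ends with the special cases of linear cost.

## 2 The Framework

### 2.1 Extended Local Semantics

We recall the definitions of [9]. Fix a nonempty set $C$ of constants and a domain $\Delta\supseteq C$. All interpretations have domain $\Delta$, and each constant denotes itself.

**Definition 1 (p2p system)** *A p2p system has a finite set $V$ of nodes. Each node $i$ has a function-free first order theory $DB_i$, and different nodes share no predicates. The system also has a set of coordination rules*

$$j_1:\varphi_1(\mathbf x_1,\mathbf y_1)\wedge\dots\wedge j_k:\varphi_k(\mathbf x_k,\mathbf y_k)\Rightarrow i:\psi(\mathbf x).$$

*Here $k\ge1$, the nodes $j_1,\dots,j_k,i$ are distinct, $\mathbf x=\mathbf x_1\cup\dots\cup\mathbf x_k$, and each formula is in the language of its node. The node $i$ is the* target. *An* instance *is a rule together with an assignment of elements of $\Delta$ to $\mathbf x$.*

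**Definition 2 (Model and answer)** *Let $M=(M_i)_{i\in V}$, where $M_i$ is a possibly empty set of interpretations satisfying $DB_i$. The body of an instance holds in $M$ if, for each $l$, all members of $M_{j_l}$ satisfy $\exists\mathbf y_l\,\varphi_l$. Its head holds if all members of $M_i$ satisfy $\psi$. We call $M$ a* model *if the head of each instance holds whenever its body does. A constant $c$ is an* answer *to a query $Q(x)$ at $i$ if, in every model, all members of $M_i$ satisfy $Q(c)$.*

For a set $\Gamma$ of instances, let $M^\Gamma_i$ be the set of interpretations that satisfy $DB_i$ and the heads of all instances in $\Gamma$ with target $i$. We say that $\Gamma$ *enables* the instances whose bodies hold in $M^\Gamma$. The set of enabled instances grows with $\Gamma$, so this operator has a least fixpoint $\Gamma^*$. It is also the least set containing all the instances it enables. We say that its members *fire*. Adding axioms to the local theories can only enlarge $\Gamma^*$.

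The following is a form of the fixpoint characterisation in [9].

**Lemma 1** *$M^{\Gamma^*}$ is a model and includes every model, node by node. Hence it determines the answers to all queries.*

*Proof.* It is a model because every instance enabled by $\Gamma^*$ belongs to $\Gamma^*$. Given any model $M$, let $\Gamma$ be the set of instances whose heads hold in $M$. Then $M\subseteq M^\Gamma$. An instance enabled by $\Gamma$ therefore has its body, and so its head, true in $M$. Thus $\Gamma^*\subseteq\Gamma$ and $M\subseteq M^\Gamma\subseteq M^{\Gamma^*}$. □

### 2.2 Robust Replication

A *network* is a finite loopless directed graph $G$ on $V$ with a distinguished *source* $s$. Its arcs are called *links*, and $n=|V|$.

**Definition 3 (Replication system)** *A replication system $MDB$ on $G$ is a p2p system with a distinguished unary predicate $R$ at $s$ and a query $Q_v(x)$ at each node $v$. In every rule, each node of the body must have a link to the target.*

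For a finite $D\subseteq C$ and for $F\subseteq V\setminus\{s\}$, the system $MDB[D,F]$ is obtained by adding the facts $R(c)$, $c\in D$, at the source and the axiom $\bot$ at each node of $F$. Let $\Gamma[D,F]$ be the set of instances that fire in it.

**Definition 4 (Robustness and cost)** *$MDB$ is* $f$-robust *if, for every finite $D$, every $F$ with $|F|\le f$, and every node $v$ reachable from $s$ in $G-F$, the answer set of $Q_v$ in $MDB[D,F]$ is $D$. Its* cost *is the minimum over $c\in C$ of the cardinality of $\Gamma[\{c\},\emptyset]\setminus\Gamma[\emptyset,\emptyset]$.*

Nothing is required of a node that $F$ cuts off from the source. Local reasoning is free, and so are the instances that fire before any data is inserted.

### 2.3 Schedules

We view paths and walks as words over $V$. A word *contains* another if the latter is a subsequence of it, not necessarily contiguous. Every walk contains a path with the same ends.

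**Definition 5 (Schedule)** *A word $W$ over $V$ is an* $f$-schedule *for $G$ if, for every $F\subseteq V\setminus\{s\}$ with $|F|\le f$ and every $v$ reachable from $s$ in $G-F$, it contains a path of $G-F$ from $s$ to $v$. The least length of an $f$-schedule is $\ell_f(G)$.*

**Lemma 2** *An $f$-robust system on $G$ has cost at least $\ell_f(G)-1$. If it has $r$ rules, each with at most $a$ free variables in its head, and its theories and rules together mention at most $b$ constants, then also $r(a+b+1)^a\ge\ell_f(G)-1$.*

*Proof.* Fix a constant $c$ attaining the cost. Put $\Gamma_0=\Gamma[\emptyset,\emptyset]$ and $\Gamma_1=\Gamma[\{c\},\emptyset]$, and work for the moment in $MDB[\{c\},\emptyset]$. We partition $\Gamma_1\setminus\Gamma_0$ into batches $\Lambda_1,\dots,\Lambda_t$, so that all instances in $\Lambda_k$ have the same target $w_k$ and are enabled by $\Gamma_0\cup\Lambda_1\cup\dots\cup\Lambda_{k-1}$.

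Any proper subset $\Gamma$ of $\Gamma_1$ enables an instance outside $\Gamma$, since $\Gamma_1$ is least. That instance is in $\Gamma_1$ by monotonicity. For the first bound we may assume that the cost is finite and take single instances as batches.

For the second bound, consider the permutations of $\Delta$ that fix $c$ and the constants mentioned. They preserve enabling, and hence preserve $\Gamma_0$ and $\Gamma_1$. We can therefore add a whole orbit of instances as each batch. A rule has at most $(a+b+1)^a$ orbits, so $t\le r(a+b+1)^a$.

It remains to show that $sw_1\cdots w_t$ is an $f$-schedule. Fix $F$ with $|F|\le f$. Let $\Gamma'=\Gamma[\emptyset,F]\supseteq\Gamma_0$, and let $M'$ be the greatest model of $MDB[\emptyset,F]$. Call a node $u$ *informed at time $k$* if $sw_1\cdots w_k$ contains a path of $G-F$ from $s$ to $u$. We prove by induction on $k$ that

$$M'_u\subseteq M_u^{\Gamma_0\cup\Lambda_1\cup\dots\cup\Lambda_k}\quad\text{for every $u$ not informed at time $k$,}\tag{1}$$

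where the right side is computed in $MDB[\{c\},\emptyset]$.

For $u\in F$ the left side is empty. Any other uninformed $u$ differs from $s$, so it has the same theory in both systems. This gives (1) for $k=0$.

In the step to $k$, only the case $u=w_k\notin F$ needs an argument. No in-neighbour of $u$ is informed at time $k-1$, since otherwise $u$ would be informed at time $k$. By induction, the bodies of the instances in $\Lambda_k$ hold in $M'$. So do their heads, which proves (1).

Now let $v$ be reachable in $G-F$. Then $c$ is an answer to $Q_v$ in $MDB[\{c\},\emptyset]$. If $v$ were not informed at time $t$, then (1) and Lemma 1 would make $c$ an answer in $MDB[\emptyset,F]$ too, contrary to robustness. □

The proof uses the inconsistency of $u\in F$ only to obtain $M'_u\subseteq M_u^{\Gamma_1}$. When $\Delta=C$, the same inclusion results from adding to $DB_u$ the heads of the instances in $\Gamma_1$ with target $u$. The node then merely believes what it would have learnt had $c$ been inserted. So the bound also holds for systems that must tolerate such mistaken nodes.

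**Lemma 3** *An $f$-schedule $W$ yields an $f$-robust system of cost at most $|W|-1$, with empty theories, unary predicates and conjunctive rules. A node occurring $p$ times in $W$ is the target of at most $p$ rules.*

*Proof.* Delete all occurrences of $s$ but the first. Delete also every position at which no occurrence of a path from $s$ ends. The result $w_1\cdots w_t$ is still an $f$-schedule. It starts with $s$, and each later letter is preceded somewhere by one of its in-neighbours.

Give the node $w_k$ a predicate $P_k$, with $P_1=R$. Write $u(k)$ for the last position of $u$ before $k$. For each $k>1$ introduce the rule

$$\bigwedge_u\ u:P_{u(k)}(x)\ \Rightarrow\ w_k:P_k(x),$$

where $u$ ranges over the in-neighbours of $w_k$ that occur before position $k$. Let $Q_v$ be $P_k(x)$ for the last position $k$ of $v$. Nodes that do not occur are unreachable, and their queries are irrelevant.

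Let $E_k$ be the set of $d\in\Delta$ for which $P_k(d)$ holds at $w_k$ in the greatest model of $MDB[D,F]$. Then $E_1=D$. For $k>1$ we have $E_k=\Delta$ if $w_k\in F$, and $E_k=\bigcap_uE_{u(k)}$ otherwise. By induction, $E_k=D$ if $w_1\cdots w_k$ contains a path of $G-F$ from $s$ to $w_k$, and $E_k=\Delta$ if it does not. This proves robustness. When $F=\emptyset$, an inserted tuple fires one instance of each rule. □

The two lemmas give the following.

**Theorem 4 (Exact cost)** *The least cost of an $f$-robust replication system on $G$ is $\ell_f(G)-1$. It is attained by unary relational tables and conjunctive rules.*

## 3 Bounding the Cost

All logarithms are to base two. We say that a network has *degree two* if all in-degrees and out-degrees are at most two.

### 3.1 Two Inconsistent Nodes

We build a line of nested blocks. At each level of nesting, a schedule will have to visit the sub-blocks from right to left while traversing each of them from left to right. Visits made for different levels can then share few letters.

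**Definition 6 (Ladder)** *Fix $L\ge3$. A* block *of height $0$ is a single node, called a* leaf. *A block of height $h\ge1$ is a word*

$$B=l_B\,B_1B_2\cdots B_L\,r_B,$$

*where the* children *$B_j$ are disjoint blocks of height $h-1$, and the* guards *$l_B,r_B$ are new nodes. The* ladder *consists of the nodes of one block of height $L$, with two kinds of links:*

1. *a* forward link *from each node to the next one in the word;*
2. *for each block $B$ of positive height and each $2\le j\le L$, a* back link *from the last node of $B_j$ to the first node of $B_{j-1}$.*

Blocks of positive height are called *inner*. There are $L^L$ leaves and at most $L^L/2$ inner blocks. The *entry* of an inner block $B$ is the first node of $B_L$, and its *exit* is the last node of $B_1$. The word

$$\operatorname{rev}(B)=B_LB_{L-1}\cdots B_1$$

is a path from the entry to the exit that avoids $l_B$ and $r_B$.

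**Lemma 5** *Let $B$ be an inner block.*

1. *Every link of the ladder that enters $B$ from outside ends at $l_B$.*
2. *Every path inside $B$ from its entry to its exit contains $\operatorname{rev}(B)$.*

*Proof.* The first claim is clear for forward links. Suppose that a back link of a block $B'$ enters $B$, ending at the first node of $B'_{j-1}$. Blocks are nested or disjoint, and $B$ does not include $B'$. So $B$ lies within $B'_{j-1}$, and the two have the same first node.

For the second claim, let $2\le j\le L$. The only link from $B_j\cdots B_Lr_B$ to the rest of $B$ is the back link from $B_j$ to $B_{j-1}$. The path therefore takes these links in the order $j=L,\dots,2$. They divide it into stretches leading from the first to the last node of $B_L,\dots,B_1$. Only forward links move to the right, so the stretch for $B_j$ contains the word $B_j$. □

**Lemma 6** *A word $W$ that contains $\operatorname{rev}(B)$ for every inner block $B$ has at least $L^{L+1}/2$ occurrences of leaves.*

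*Proof.* For a block $B$, let $t(B)$ be the largest $t$ such that $W$ contains the concatenation of $t$ copies of $B$.

Let $B$ be inner and put $t=t(B)$. Fix $t$ successive occurrences of $B$ in $W$, and let $J_{i,j}$ be the interval of positions spanned by $B_j$ in the $i$th of them. Fix also an occurrence of $\operatorname{rev}(B)$, and let $K_j$ be the interval spanned by $B_j$ in it.

For fixed $i$, the intervals $J_{i,1},\dots,J_{i,L}$ are disjoint and increasing. The intervals $K_1,\dots,K_L$ are disjoint and decreasing. Hence $J_{i,j}$ meets $K_j$ for at most one $j$.

It follows that, for at least $L-t$ values of $j$, the interval $K_j$ misses all of $J_{1,j},\dots,J_{t,j}$. For these values $t(B_j)\ge t+1$, and for the others $t(B_j)\ge t$. Thus

$$\frac1L\sum_jt(B_j)\ \ge\ t+1-\frac tL .$$

Let $\tau_h$ be the average of $t(B)$ over the blocks of height $h$. We have shown that $L-\tau_{h-1}\le(1-1/L)(L-\tau_h)$. Since $\tau_L\ge0$, this gives $L-\tau_0\le(1-1/L)^LL\le L/2$. So the $L^L$ leaves occur on average at least $L/2$ times each. □

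**Lemma 7** *For each $L\ge3$ there is a network $G$ of degree two with at most $3L^L$ nodes and $\ell_2(G)\ge L^{L+1}/2$. Its source has one outgoing link and no incoming link.*

*Proof.* For each inner block $B$, add to the ladder a node $q_B$ with a link to the entry of $B$. Add a source $s$ and a path from $s$ through all the nodes $q_B$, in order of non-increasing height of $B$. The bounds on size and degree are immediate.

Given $B$, let $F$ consist of $l_B$ and the successor of $q_B$ on this path, if there is one. The exit of $B$ is reachable in $G-F$, through $q_B$ and $\operatorname{rev}(B)$.

Take any path of $G-F$ from $s$ to that exit, and consider the last link by which it enters $B$. By Lemma 5(1) this is not a link of the ladder. So it leads from some $q_{B'}$ to the entry of $B'$, and the choice of $F$ forces $B'$ to be at least as high as $B$. If $B'\ne B$, then $B$ lies within $B'_L$ and includes its first node. The entry of $B'$ would then be $l_B\in F$, which is impossible.

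Hence $B'=B$, and the path contains $\operatorname{rev}(B)$ by Lemma 5(2). Every 2-schedule thus satisfies the hypothesis of Lemma 6. □

### 3.2 Many Inconsistent Nodes

To gain a factor close to $f$, we force one path through many ladders, in an order chosen against the schedule. First we give the ladder a single input and a single output.

**Lemma 8** *The ladder extends to a graph of degree two with $O(L^L)$ nodes, called a* module, *that has an input node, an output node and the following property. For each inner block $B$ there is a set $F_B$ of at most $2\lceil\log L\rceil+4$ nodes such that some path from input to output avoids $F_B$, and every such path contains $\operatorname{rev}(B)$.*

*Proof.* For each inner block $B$, add a node $q_B$ with a link to its entry and a node $o_B$ with a link from its exit. For each height, join the nodes $q_B$ of that height in a path from left to right, and do the same for the nodes $o_B$.

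The input is the root of a balanced binary out-tree whose leaves are the first nodes of the $L$ paths of $q$-nodes. The output is the root of a balanced binary in-tree whose leaves are the last nodes of the $L$ paths of $o$-nodes.

Let $B$ have height $h$. The set $F_B$ consists of:

- in each tree, the siblings of the nodes on the branch for height $h$;
- the successor of $q_B$ and the predecessor of $o_B$ on their paths, where these exist;
- the guards $l_B$ and $r_B$.

The route through $q_B$, $\operatorname{rev}(B)$ and $o_B$ avoids $F_B$. Any path from input to output that avoids $F_B$ visits the ladder in one stretch. This stretch starts at the entry of a block of height $h$ that is $B$ or lies to its left. It ends at the exit of a block of height $h$ that is $B$ or lies to its right. Since it cannot move rightwards past $l_B$ or $r_B$, it lies inside $B$. Lemma 5(2) now applies. □

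We shall connect modules by an expander. Write $N(X)$ for the set of out-neighbours of $X$. We use the following standard fact [16, Theorem 4.4, with degree 12]. There is an $\alpha>0$ such that, for every $m$, some directed graph $H$ on $m$ vertices, with loops allowed, has out-degrees at most $12$ and satisfies $|N(X)|\ge10|X|$ whenever $|X|\le\alpha m$.

Given $k\ge1$, fix such an $H$ with $m=\lceil2k/\alpha\rceil$. Note that $m\ge20k$.

**Lemma 9** *For any sets $A_1,\dots,A_k$ of at most $k$ vertices each, $H$ has a path of distinct vertices $g_1,\dots,g_k$ with $g_i\notin A_i$ for all $i$.*

*Proof.* Put $Z_k=A_k$. For $i<k$, let $Z_i$ consist of $A_i$ and the vertices with at least four out-neighbours in $Z_{i+1}$. By downward induction, $|Z_i|\le2k$. Indeed, a set $X$ of $k+1$ vertices of the second kind would have $|N(X)|\le2k+8(k+1)<10|X|$.

We build the path with $g_i\notin Z_i$. To keep its vertices distinct we use the reservation argument of Feldman, Friedman and Pippenger [8]. Choose $g_1\notin Z_1$, and let the set of *taken* vertices be $Y=\{g_1\}$. Give each vertex $v$ a quota $d(v)=4$. When $v$ *reserves* an out-neighbour outside $Y$, that neighbour joins $Y$ and $d(v)$ drops by one. We maintain the invariant

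$$\sigma(X):=|N(X)\setminus Y|-\sum_{v\in X}d(v)\ \ge\ 0\qquad\text{whenever }|X|\le2k.$$

It holds initially by expansion. We claim that, as long as $|Y|\le4k$, any $v$ with $d(v)>0$ can make a reservation that preserves it.

Call $X$ *tight* if $|X|\le2k$ and $\sigma(X)=0$. A tight set has $4|X|\ge10|X|-|Y|$, and so $|X|\le k$. The function $\sigma$ is submodular, so the union of two tight sets is tight. Hence the union $T$ of all tight sets that omit $v$ is tight.

Since $|T\cup\{v\}|\le2k$, the invariant gives

$$0\le\sigma(T\cup\{v\})=|N(v)\setminus(Y\cup N(T))|-d(v).$$

So $v$ can reserve a vertex outside $Y\cup N(T)$. This leaves $\sigma$ unchanged on sets containing $v$ and on tight sets omitting $v$. On all other sets it lowers $\sigma$ by at most one. The claim follows.

For $i=1,\dots,k-1$, let $g_i$ reserve four vertices. At most three of them lie in $Z_{i+1}$, because $g_i\notin Z_i$. Choose one outside $Z_{i+1}$ as $g_{i+1}$. It differs from $g_1,\dots,g_i$, which were taken earlier. Throughout, $|Y|\le1+4(k-1)$. □

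**Lemma 10** *There is a constant $\beta\ge3$ with the following property. For all $k\ge1$ and $L\ge3$, some network $G$ of degree two with at most $\beta kL^L$ nodes has $\ell_f(G)\ge k^2L^{L+1}/2$ for every $f\ge\beta k\log L$. Its source has one outgoing link and no incoming link.*

*Proof.* Take one module for each vertex of $H$. Connect the source to each input through a separate new node, called a *switch*. For each arc $(g,g')$ of $H$, connect the output of $g$ to the input of $g'$ through another switch. There are at most $13m=O(k)$ switches.

Replace the fan-outs at the source and at the outputs, and the fan-ins at the inputs, by binary trees. Give the source a single link to the root of its tree. This adds $O(k)$ nodes and gives degree two.

Put $\lambda=\lceil L^{L+1}/2\rceil$, and suppose that $W$ is an $f$-schedule with $|W|\le k^2\lambda$. Write $W=W_1\cdots W_k$ with $|W_i|\le k\lambda$. Let $A_i$ be the set of modules such that $W_i$ contains $\operatorname{rev}(B)$ for all their inner blocks $B$. By Lemma 6, $|A_i|\le k$.

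Take $g_1,\dots,g_k$ from Lemma 9. In the module $g_i$, choose an inner block $B^{(i)}$ such that $W_i$ does not contain $\operatorname{rev}(B^{(i)})$. Let $F$ consist of the sets $F_{B^{(i)}}$ and all switches except the $k$ on the route $s,g_1,\dots,g_k$. For a large enough constant $\beta$,

$$|F|\le13m+k(2\lceil\log L\rceil+4)\le\beta k\log L.$$

The output of $g_k$ is reachable in $G-F$. Every path to it crosses the modules $g_1,\dots,g_k$ in order. By Lemma 8, $W$ contains $\operatorname{rev}(B^{(1)})\cdots\operatorname{rev}(B^{(k)})$.

On the other hand, $W_1\cdots W_i$ does not contain the concatenation of the first $i$ of these factors. This holds for $i=1$ by the choice of $B^{(1)}$. If it holds for $i-1$ and fails for $i$, then the $i$th factor occurs entirely within $W_i$, contrary to the choice of $B^{(i)}$. Taking $i=k$ gives a contradiction. □

**Theorem 11 (Lower bounds)** *There is an $\varepsilon>0$ such that the following hold, with arbitrary first order theories, rules and queries allowed.*

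1. *For all sufficiently large $n$, there is a network of degree two with $n$ nodes on which every 2-robust replication system has cost $\Omega(n\log n/\log\log n)$.*
2. *For $2\le f\le\varepsilon n$, there is a network of degree two with $n$ nodes on which every $f$-robust replication system has cost*
$$\Omega\!\left(nf\,\frac{\log(n/f)}{(\log\log(n/f))^2}\right).$$

*Proof.* Let $G_0$ be a network from Lemma 7 or Lemma 10 with $p\le n$ nodes. Take $\lfloor n/p\rfloor$ copies, join their sources in a path starting at the overall source, and pad with isolated nodes. In the resulting network $G$, a schedule restricts to a schedule of each copy. Hence

$$\ell_f(G)\ge \frac{n}{2p}\,\ell_f(G_0).\tag{2}$$

For the first claim, apply Lemma 7 with the largest $L$ such that $3L^L\le n$. Then $L=\Theta(\log n/\log\log n)$, and (2) gives $\ell_2(G)\ge nL/12$.

For the second, take the largest $L$ such that $\beta fL^L\le n$. If $\varepsilon$ is small enough, then $L\ge3$ and

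$$\frac L{\log L}=\Theta\!\left(\frac{\log(n/f)}{(\log\log(n/f))^2}\right).$$

If $f\ge\beta\log L$, apply Lemma 10 with $k=\lfloor f/(\beta\log L)\rfloor$. Then (2) gives $\ell_f(G)\ge nkL/(4\beta)=\Omega(nfL/\log L)$. If $f<\beta\log L$, Lemma 7 gives $\ell_f(G)\ge nL/12$, which is again $\Omega(nfL/\log L)$. Theorem 4 turns these into bounds on the cost. □

**Corollary 12 (Rules per link)** *Fix $a$ and $b$. Consider replication systems whose rule heads have at most $a$ free variables, and whose theories and rules mention at most $b$ constants in all. On the networks of Theorem 11(1), every such system that is 2-robust has a link used by $\Omega(\log n/\log\log n)$ rules.*

*Proof.* By the second bound of Lemma 2, the system has $\Omega(n\log n/\log\log n)$ rules. Each uses at least one of the at most $2n$ links. □

### 3.3 Robust Rules for Arbitrary Networks

We now show that the lower bounds cannot be raised by more than a polylogarithmic factor. Throughout, $n\ge2$, and *component* means strongly connected component.

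We use the theorem of Leighton and Rao [13] on product multicommodity flows in directed graphs, in the following form. Let a directed graph on $p$ vertices have arc capacities and a set $U$ of $k\ge2$ terminals. Suppose that, for every vertex set $S$, the arcs leaving $S$ have total capacity at least $|U\cap S|\,|U\setminus S|/k$. Then one can simultaneously send $1/k$ units of flow from each terminal to each other terminal, exceeding the capacities by a factor $O(\log p)$.

**Lemma 13** *There is a $\kappa=O(\log n)$ with the following property. Every strongly connected induced subgraph $K$ of $G$ has a nonempty set of nodes $U=\{u_1,\dots,u_k\}$ such that:*

1. *each component of $K-U$ has at most $|K|/2$ nodes;*
2. *for $1\le i<k$ there are paths $\pi_i$ from $u_i$ to $u_{i+1}$ and $\pi_i'$ from $u_{i+1}$ to $u_i$ in $K$, and no node lies on more than $\kappa$ of these paths.*

*Proof.* Let $U$ be a smallest set satisfying the first condition, listed in any order. It is nonempty, and we may assume $k\ge2$.

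Suppose that $K$ is partitioned into sets $A,X,B$ with no link from $A$ to $B$. If $|A|\le|K|/2$, then $X\cup(U\cap B)$ also satisfies the first condition, since each remaining component lies within $A$ or within $B\setminus U$. Minimality gives $|X|\ge|U\setminus B|$. The case $|B|\le|K|/2$ is symmetric, so in every case

$$|X|\ge\min(|U\setminus A|,\,|U\setminus B|).\tag{3}$$

Split each node $x$ into an arc $x^-\to x^+$ of capacity one. Replace each link $(x,y)$ by an arc $x^+\to y^-$. For $u\in U$, add a terminal $u^*$ with arcs $u^*\to u^-$ and $u^+\to u^*$. All arcs of the last three kinds have infinite capacity.

Let $S$ be a vertex set with $j$ terminals and finite outgoing capacity. Put

$$A=\{x: x^+\in S\},\qquad X=\{x: x^-\in S,\ x^+\notin S\},$$

and let $B$ be the rest of $K$. The capacity leaving $S$ is $|X|$, and no link leads from $A$ to $B$. Moreover, $u^*\in S$ implies $u\notin B$, and $u^*\notin S$ implies $u\notin A$. By (3), $|X|\ge\min(j,k-j)\ge j(k-j)/k$.

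The flow theorem therefore gives flows of value $1/k$ in $K$ between all ordered pairs of distinct members of $U$, with total flow $O(\log n)$ through each node. Decompose each flow into paths and scale it to a probability distribution.

We finish by the usual random routing through an intermediate terminal. For each of the $2(k-1)$ ordered pairs $(u,u')$ of consecutive members of $U$, independently choose $w\in U$ uniformly. Sample a path from $u$ to $w$ and a path from $w$ to $u'$, omitting either if its ends coincide.

Each member of $U$ begins at most two pairs and ends at most two. So the expected number of the resulting walks through a node is at most four times the flow through it. By the Chernoff bound and a union bound over the nodes, some outcome has $O(\log n)$ walks through every node. Shorten these walks to paths. □

**Theorem 14 (Upper bound)** *For every $f\ge1$, every network with $n\ge2$ nodes has an $f$-robust replication system, with unary relational tables and conjunctive rules, in which each node is the target of $O(f\log^4n)$ rules. Its cost is $O(nf\log^4n)$.*

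*Proof.* By Lemma 3, it suffices to find an $f$-schedule in which every node occurs $O(f\log^4n)$ times.

*The schedule.* Define *clusters* recursively. The components of $G$ are clusters. If $K$ is a cluster, take $U_K$ from Lemma 13; the components of $K-U_K$ are then clusters, called the children of $K$. Each node lies in at most $1+\log n$ clusters and in exactly one set $U_K$.

For a cluster $K$, choose a spanning in-tree and a spanning out-tree with the same root. Let the word $Z_K$ list $K$ from the leaves to the root of the first tree, and then from the root to the leaves of the second. It contains a walk inside $K$ from any node of $K$ to any other. With the children $K_1,\dots,K_r$ in topological order, and with the paths of Lemma 13, put

$$S_K=Z_K\,S_{K_1}\cdots S_{K_r},\qquad Y_K=u_1\,\pi_1\cdots\pi_{k-1}\,\pi'_{k-1}\cdots\pi'_1 .$$

Let $S$ be the concatenation of the words $S_K$ over the components of $G$, in topological order. Let $Y$ be the concatenation of the words $Y_K$ over all clusters. A node occurs $O(\log n)$ times in $S$ and $O(\log^2n)$ times in $Y$. Our schedule is

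$$W=(SY)^pS,\qquad p=\lceil(\kappa+1)f(1+\log n)\rceil .$$

Every node occurs in it $O(f\log^4n)$ times. To verify that it is an $f$-schedule, fix $F$ with $|F|\le f$. Call a cluster *damaged* if it meets $F$, and let $T$ be the union of the sets $U_K$ over the damaged clusters.

*Paths avoiding $T$.* We claim that if a path from $u$ to $v$ lies in $K\setminus T$, then $S_K$ contains a walk of $G-F$ from $u$ to $v$. If $K$ is undamaged, $Z_K$ supplies the walk. If $K$ is damaged, the path avoids $U_K$. It then visits children of $K$ in topological order, each in a single stretch, and we apply induction to each stretch.

The same reasoning applies to the components of $G$. So any path of $G-T$ can be replaced by a walk of $G-F$ that has the same ends and is contained in $S$.

*Pieces of $T$.* For each damaged $K$, cut the list $u_1,\dots,u_k$ of $U_K$ between $u_i$ and $u_{i+1}$ whenever $\pi_i$ or $\pi_i'$ meets $F$. This gives at most $1+\kappa|F\cap K|\le(\kappa+1)|F\cap K|$ *pieces*. Altogether, $T$ is partitioned into at most $p$ pieces. For any two nodes outside $F$ in the same piece, $Y$ contains a walk of $G-F$ from the first to the second.

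*Arbitrary paths.* Follow a path of $G-F$ from $s$ to $v$. On meeting a node of $T$, skip to the last node of the path that lies in the same piece, and continue from the next node. Each piece causes at most one skip, so there are at most $p$ skips. Each skip can be replaced by a walk contained in $Y$. The stretches before, between and after the skips avoid $T$, so each can be replaced by a walk contained in $S$. Hence $W$ contains a walk of $G-F$ from $s$ to $v$. □

### 3.4 Acyclic Networks and a Single Inconsistent Node

The lower bound of Section 3.1 needs both large components and two inconsistent nodes. The first part of the next theorem covers acyclic networks, where $b=1$. It also covers the super-peer networks of [9], whose cycles are confined to subnetworks of fixed size.

**Theorem 15 (Linear cost)**

1. *If every component of $G$ has at most $b$ nodes, there is a replication system that is $f$-robust for all $f$, has at most $b$ rules per target, and has cost at most $b(n-1)$.*
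2. *Every network has a 1-robust replication system with at most two rules per target and cost at most $2(n-1)$.*

*Proof.* For the first claim, take the components in topological order and repeat the list of nodes of each one $b$ times. This word contains every path of $G$.

For the second, we use divergent spanning trees [10]. The nodes reachable from $s$ have two spanning out-trees rooted at $s$ such that, for every $v$, the two tree paths to $v$ share only nodes that lie on all paths from $s$ to $v$. If $v$ is reachable in $G-\{x\}$, one of its two tree paths therefore avoids $x$. Listing the first tree from root to leaves, and then the second, gives a 1-schedule.

In both cases apply the construction of Lemma 3, in which no rule has the source as its target. □

## 4 Conclusions

The extended local semantics of [9] can do more than keep a model in existence. With suitable rules, it delivers a correct copy of a table to every node that the inconsistent nodes do not cut off from the source. The least cost of doing so is determined exactly by the shortest schedule of the network, and no additional first order expressiveness lowers it.

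A fixed number of rules per link is enough for acyclic and super-peer networks, and for one inconsistent node in any network. Two inconsistent nodes already force superlinear cost. For $1\le f\le\varepsilon n$, the worst case cost per node is $f$ up to a polylogarithmic factor.

Several questions remain. For $f=2$, the worst case cost per node lies between $\Omega(\log n/\log\log n)$ and $O(\log^4n)$. Our lower bounds use networks in which some nodes can be cut off, and we do not know whether the cost per node is bounded in terms of $f$ alone when no $f$ nodes can cut off any other. Finally, our rules depend on the whole network, and it would be useful to maintain them as nodes join and leave.
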